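# Multiplier bootstrap without identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier bootstrap for a quasi log-likelihood ratio is studied with no assumption on identification, smoothness, convexity or entropy. Its worst-case size is governed by two numbers: the variance $\sigma^2$ of the multipliers and the mean $\nu$ of their negative part. If $\nu<1$, the worst-case size equals one at every nominal level $\alpha$. If $\nu>1$, it equals $\alpha^{\tau^2+o(1)}$ as $\alpha\to0$, where $\tau=\sigma(1-1/\nu)/2$. One fixed Gaussian law of multipliers gives a test of size at most $\alpha+O(n^{-1/2})$, in any dimension and for instruments of any strength. The same critical value bounds the excess risk of the estimator.

## 1 Introduction

Koziuk and Spokoiny [1] calibrate a likelihood ratio test in instrumental variables (IV) regression by $\mathcal N(1,1)$ multipliers. Their aim is a procedure that needs no knowledge of the strength of the instruments. The justification, as in Spokoiny and Zhilova [2], rests on a local quadratic expansion. It needs an identifiability condition and a dimension small relative to $n^{1/3}$.

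Without such an expansion, resampling is known to fail. This happens on a boundary [3], in cube-root problems [4] and under weak instruments [5]. Subsampling need not control size either [6]. Existing repairs, such as [5, 7, 8], use the structure of the irregularity at hand.

This work determines which laws of multipliers make the test valid with no such structure. Theorem 4.1 gives the exact exponent of the worst-case size for every law with finite variance. Theorem 3.1 gives an explicit finite sample bound. In both, the observations with negative multipliers act as a validation sample.

The closest results of comparable generality split the sample explicitly: universal inference [9] and the confidence sets of Takatsu and Kuchibhotla [10]. Reducing validity to one held-out Student statistic is the idea of [10, 11]. Here the estimator and the statistic use the whole sample, and the split occurs only in the proof. Data-driven bounds on excess risk are known for bounded losses through local Rademacher complexities [12], and for firmly non-expansive fits with symmetric noise through wild refitting [13]. The bootstrap statistic is also related to offset complexities [14].

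## 2 Testing a hypothesis: bootstrap log-likelihood ratio test

Let $O_1,\dots,O_n$ be independent, and let $L(\theta)=\sum_i\ell_i(\theta)$, where $\ell_i(\theta)$ is a real function of $O_i$. The parameter set $\Theta$ is countable and has no further structure.

A target $\theta^*$ is a maximiser of $\mathbb EL$. It need not be unique, and the model may be misspecified. Only differences of $L$ matter, so normalise $\ell_i(\theta^*)=0$. The excess risk is then $\mathcal E(\theta)=-\mathbb EL(\theta)\ge0$.

The multipliers $u_i$ are iid and independent of the data, with
$$
\mathbb Eu_i=1,\qquad \sigma^2=\operatorname{Var}u_i\in(0,\infty),\qquad \nu=\mathbb E\max(-u_i,0).
$$
Put $L^\flat(\theta)=\sum_iu_i\ell_i(\theta)$ and write $\mathbb P^\flat$ for probability given the data. For $\alpha\in(0,1/2)$ define
$$
z^\flat_\alpha(\theta)=\inf\Big\{z:\ \mathbb P^\flat\big(\sup_\Theta L^\flat-L^\flat(\theta)>z\big)\le\alpha\Big\}\in[0,\infty].
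$$

**Multiplier bootstrap procedure.** Fix $\kappa>0$.

- Compute a maximiser $\tilde\theta$ of $L$ and the quantile $z^\flat_\alpha=z^\flat_\alpha(\tilde\theta)$.
- Reject $\mathcal H_0:\theta^*\in\Theta_0$ if $L(\tilde\theta)-\sup_{\Theta_0}L>\kappa z^\flat_\alpha$.

For $\kappa=1$ and a simple hypothesis this is the test of [1, 2]. Under any true hypothesis the statistic is at most
$$
T_{LR}=L(\tilde\theta)-L(\theta^*).
$$
It therefore suffices to study $\mathbb P(T_{LR}>\kappa z^\flat_\alpha)$. Below, $\bar\Phi=1-\Phi$ is the normal tail and $t_\alpha=\bar\Phi^{-1}(\alpha)$.

The role of $\nu$ is seen as follows. If $\theta_+$ maximises $\sum_iu_i^+\ell_i$, then
$$
\sup L^\flat-L^\flat(\tilde\theta)\ \ge\ \sum_iu_i^-\ell_i(\tilde\theta)-\sum_iu_i^-\ell_i(\theta_+).
$$
The first sum has bootstrap mean $\nu T_{LR}$. The second runs over observations that $\theta_+$ has not seen. For iid data its mean is non-positive, however large $\Theta$ is.

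## 3 Finite sample theory

The first result assumes only independence. Let $m_i(\theta)\ge0$ be arbitrary deterministic numbers, and put
$$
\Psi(t)=2^{-n}\sum_{I\subset\{1,\dots,n\}}\ \sup_{\theta}\ \mathbb P\Big(\sum_{i\in I}\big(\ell_i(\theta)+m_i(\theta)\big)>t\Big(\sum_{i\in I}\ell_i(\theta)^2\Big)^{1/2}\Big).
$$
The supremum stands outside the probability, so $\Psi$ involves one self-normalised sum at a time.

**Theorem 3.1.** Let $u_i\sim\mathcal N(1,\sigma^2)$ and $b=\sigma\sqrt{2/\pi}-1$. Suppose that $\kappa b>2$ and $\alpha<1/(2e)$. Then
$$
\mathbb P\Big(\exists\theta:\ L(\theta)+\tfrac12\sum_im_i(\theta)>\kappa z^\flat_\alpha(\theta)\Big)\le\frac{\Psi(\eta\sigma t_\alpha)}{1/2-e\alpha},
\qquad
\eta=\frac{\kappa b-2}{2(\kappa+2)b+2}.
$$

Either of the following conditions controls $\Psi$.

- **[Moments]** The summands $\ell_i$ are iid, and $\mathbb E|\ell_1(\theta)|^3\le B\,(\mathbb E\ell_1(\theta)^2)^{3/2}<\infty$ for each $\theta$.
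- **[Sign]** $\mathbb P\big(\ell_i(\theta)>0\ \big|\ |\ell_i(\theta)|\big)\le1/2$ for each $i$ and $\theta$.

[Sign] is automatic for iid summands with values in $\{-1,0,1\}$, as in classification and maximum score estimation.

**Corollary 3.2.** Let $\kappa=1$ and $\alpha\le0.05$.

1. Under [Moments], with $u_i\sim\mathcal N(1,11^2)$ and an absolute constant $C$,
$$
\mathbb P\big(T_{LR}+\tfrac12\mathcal E(\tilde\theta)>z^\flat_\alpha\big)\le\alpha+CB/\sqrt n .
$$
2. Under [Sign], with $u_i\sim\mathcal N(1,14^2)$, one has $\mathbb P(T_{LR}>z^\flat_\alpha)\le\alpha$ for every $n$.

In case 1 the number $2z^\flat_\alpha$ is also an upper confidence bound for the excess risk. It is computed from weighted refits alone.

**Remark 3.1.** The corollary extends to a separable metric $\Theta$ with continuous $\ell_i$ and $\mathbb E\ell_i$. A strict violation at $\theta$ and level $\alpha$ implies one at a nearby point of a countable dense set, at any level $\alpha'>\alpha$. The bounds in the proof are continuous in $\alpha$.

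The critical value may be infinite when the class is too rich. The next lemma controls its order.

**Lemma 3.3.** If $u_i-1$ is symmetric, then $\mathbb P(z^\flat_\alpha>2x)\le(2/\alpha)\,\mathbb P(\sup L^\flat>x)$ for all $x$.

*Proof.* Since $L(\tilde\theta)\ge0$, one has $-L^\flat(\tilde\theta)\le\sup_\theta\sum_i(2-u_i)\ell_i(\theta)$. The right side has the same conditional law as $\sup L^\flat$. Hence $z^\flat_\alpha>2x$ implies $\mathbb P^\flat(\sup L^\flat>x)>\alpha/2$. Apply Markov's inequality. ∎

Here $\sup L^\flat$ is the likelihood ratio statistic of the contrast $u_i\ell_i$. This contrast has the same target and the same excess risk as $\ell_i$, so the usual localisation bounds can be applied to it.

## 4 Worst-case size

### 4.1 iid model

Put $V(\theta)^2=n\,\mathbb E\ell_1(\theta)^2$. Fix $B>1$ and any sequence $\delta_n\to0$ with $\delta_n\ge2/\sqrt n$. The next condition says that no single observation dominates.

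- **[Design]** With probability at least $1-\delta_n$, $|\ell_i(\theta)|\le\delta_nV(\theta)$ for all $i$ and $\theta$.

It imposes no entropy bound. For example, any class of functions with values $\pm1$ satisfies it. Define
$$
\mathfrak s(\alpha)=\limsup_{n\to\infty}\ \sup\ \mathbb P(T_{LR}>\kappa z^\flat_\alpha),
$$
where the supremum runs over all models with $n$ observations that satisfy [Moments] and [Design].

**Theorem 4.1.** Consider any law of multipliers as in Section 2.

1. If $\kappa\nu<1$, then $\mathfrak s(\alpha)=1$ for every $\alpha$.
2. If $\kappa\nu\ge1$, put
$$
\tau=\frac{\kappa\sigma}{1+\kappa}\Big(1-\frac1{\kappa\nu}\Big).\tag{1}
$$
Then $\mathfrak s(\alpha)\ge\bar\Phi(\tau t_\alpha)$ for every $\alpha$, and
$$
\lim_{\alpha\to0}\frac{\log\mathfrak s(\alpha)}{\log\alpha}=\tau^2 .
$$

### 4.2 Gaussian model

Many classical irregular problems have a Gaussian limit of the form
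$$
L=G-\mathcal E,\qquad L^\flat=L+\sigma G'.
$$
Here $G$ and $G'$ are independent copies of a centred Gaussian process, $\mathcal E\ge0$ is deterministic, and all three vanish at $\theta^*$. Let $\mathfrak s_G(\alpha)$ be the supremum of $\mathbb P(T_{LR}>\kappa z^\flat_\alpha)$ over all such models.

**Theorem 4.2.** Let $\nu_G=\sqrt{1+\sigma^2}-1$, and define $\tau_G$ by (1) with $\nu_G$ in place of $\nu$. If $\kappa\nu_G<1$, then $\mathfrak s_G(\alpha)=1$ for every $\alpha$. If $\kappa\nu_G>1$, then
$$
\bar\Phi(\tau_Gt_\alpha)\le\mathfrak s_G(\alpha)\le\bar\Phi(\tau_Gt_\alpha-\sigma/\nu_G).
$$
The lower bound holds for every $\alpha$, and the upper bound for all sufficiently small $\alpha$.

For ordinary multipliers with $\sigma=1$, the critical inflation factor in Gaussian models is therefore $\kappa=1+\sqrt2$.

### 4.3 Classification of multipliers

For $\kappa=1$ there are three regimes.

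1. If $\nu<1$, the worst-case size is one. This includes $\mathcal N(1,1)$, for which $\nu\approx0.083$.
2. If $\nu>1$ and $\tau<1$, the test over-rejects at every level. A level adjustment that does not depend on the model repairs it.
3. If $\tau>1$, the test is uniformly asymptotically valid at all sufficiently small levels.

| Multipliers | Regime 2 begins at | Regime 3 begins at |
|---|---|---|
| $1\pm\sigma$ with equal probabilities | $\sigma=3$ | $\sigma=(5+\sqrt{17})/2$ |
| $\mathcal N(1,\sigma^2)$ | $\sigma\approx3.62$ | $\sigma\approx5.22$ |
| any law, Gaussian models only | $\sigma=\sqrt3$ | $\sigma\approx3.34$ |

**Remark 4.1.** Uniform validity has an unavoidable price. In a regular model the critical value is asymptotically $\kappa\sigma^2$ times the exact one. Since $\nu\le\sigma/2$, the requirement $\tau\ge1$ forces $\sigma>1$ and $\kappa\ge3/(\sigma-1)$, hence $\kappa\sigma^2\ge12$. So no test of this form is both uniformly valid and exact in regular models.

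**Remark 4.2.** Theorem 4.1 determines the exponent of $\mathfrak s(\alpha)$, but for $\kappa\nu\ge1$ it does not give its value at a fixed level. The constants 11 and 14 in Corollary 3.2 are not claimed to be optimal.

## 5 Instruments of arbitrary strength

Consider the benchmark model of [1] with iid observations:
$$
Y_1=Z^\top\pi\beta+\varepsilon_1,\qquad Y_2=Z^\top\pi+\varepsilon_2,\qquad Z\in\mathbb R^J .
$$
Let $\theta=(\beta,\pi)$, and let $L(\theta)$ be minus one half of the residual sum of squares. Assume that, for all $y\in\mathbb R^J$,
$$
\mathbb E[\varepsilon\mid Z]=0,\quad \operatorname{Var}(\varepsilon\mid Z)\succeq C_0^{-1}I,\quad \mathbb E[\|\varepsilon\|^3\mid Z]\le C_0,\quad \|y^\top Z\|_{L_6}\le C_0\|y^\top Z\|_{L_2}<\infty .
$$

**Corollary 5.1.** With $\mathcal N(1,11^2)$ multipliers, $\kappa=1$ and $\alpha\le0.05$, the procedure of Section 2 rejects a true hypothesis with probability at most $\alpha+C/\sqrt n$. The constant $C$ depends on $C_0$ only. In particular it is free of $J$ and of the strength of the instruments.

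*Proof.* Let $\Delta\in\mathbb R^2$ be the difference between the fitted means at $\theta$ and at the true parameter, and let $d=\|\Delta\|_{L_2}$. Then $\ell_1(\theta)=\varepsilon^\top\Delta-\|\Delta\|^2/2$, so the true parameter is a target. Moreover $\|\ell_1\|_{L_3}\le C(d+d^2)$ and $\mathbb E\ell_1^2\ge d^2/C_0+d^4/4$. Thus [Moments] holds, and Corollary 3.2 applies with Remark 3.1. ∎

The same computation covers the non-parametric restriction $\mathbb E[Y-f(X)\mid W]=0$, under the same conditions on the error. To test a candidate $f$, take
$$
\ell_i(g)=g(W_i)\big(Y_i-f(X_i)\big)-g(W_i)^2/2,
$$
whose target under the hypothesis is $g=0$. The instrument $g$ may be fitted on the same sample. It may range over any countable class that contains $0$ and satisfies $\|g\|_{L_6}\le C_0\|g\|_{L_2}<\infty$.

For a linear hypothesis, [1] uses a smaller bootstrap statistic that profiles out the nuisance parameter. In the benchmark model it is $\sup L^\flat-\sup_\pi L^\flat(\tilde\beta,\pi)$. No choice of multipliers makes this version uniformly valid.

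**Lemma 5.2.** Let $Z$ be uniform on the $J$ coordinate vectors. Let $\varepsilon\sim\mathcal N(0,\Omega)$ be independent of $Z$, with $\Omega=\operatorname{diag}(2,1)$. Let $\beta^*=0$ and $\|\pi^*\|=1/n$. For all multipliers, $\kappa$ and $\alpha$, the profiled test rejects $\beta=0$ with probability tending to one, as $n\to\infty$ and then $J\to\infty$.

*Proof.* Let $S_j$ and $n_j$ be the sums of $u_i(Y_{1i},Y_{2i})^\top$ and of $u_i$ over group $j$. With probability tending to one, all $n_j$ are positive. Then, up to a constant, $\sup_\pi L^\flat(\beta,\pi)=\frac12e^\top M^\flat e$. Here $e$ is the unit vector along $(\beta,1)$ and $M^\flat=\sum_jS_jS_j^\top/n_j$. Let $M$ be the same matrix with $u_i\equiv1$.

As $n\to\infty$, these matrices converge jointly in law to $\sum_jy_jy_j^\top$ and $\sum_j(y_j+\sigma y_j')(y_j+\sigma y_j')^\top$, with independent $y_j,y'_j\sim\mathcal N(0,\Omega)$. The limits equal $J\Omega+O_P(\sqrt J)$ and $(1+\sigma^2)J\Omega+O_P(\sqrt J)$.

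The test statistic is therefore $J/2+O_P(\sqrt J)$. The two leading eigenvectors differ by an angle $O_P(J^{-1/2})$. Hence the bootstrap statistic and its conditional quantile are $O_P(1)$. ∎

## 6 Appendix

### 6.1 Conventions

Write $\ell(\theta)=(\ell_i(\theta))_{i\le n}$, $\mathbf 1=(1,\dots,1)$ and $y_I=\sum_{i\in I}y_i$.

All upper bounds are proved for the event that the inequality is violated at *some* $\theta$. Restricting $\Theta$ to a subset containing $\theta$ and $\theta^*$ can only decrease $z^\flat_\alpha(\theta)$. By Fatou's lemma, $\Theta$ may therefore be assumed finite. Ties are broken in a fixed order.

Fix the data and a point $\theta$. Put $f=\ell(\theta)$, $z=z^\flat_\alpha(\theta)$ and
$$
K=\{w\in\mathbb R^n:\ \langle w,\ell(\theta')-f\rangle\le z\ \text{ for all }\theta'\in\Theta\}.\tag{2}
$$
The set $K$ is closed and convex, and $\mathbb P^\flat(u\in K)\ge1-\alpha$. Taking $\theta'=\theta^*$ shows that $\langle w,f\rangle\ge-z$ on $K$.

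### 6.2 Proof of Theorem 3.1

Let $I=\{i:u_i<1\}$, a uniformly random subset. The vector $\bar u=\mathbb E[u\mid I]$ equals $-b$ on $I$ and $a=b+2$ outside $I$. Let $\theta_I$ maximise
$$
a\,\ell_{I^c}(\theta)+\tfrac b2\,m_I(\theta),
$$
and put $g=\ell(\theta_I)$, $M=m_I(\theta_I)$ and $\rho=\sigma t_\alpha$. Given $I$, the point $\theta_I$ is independent of the observations in $I$. Hence
$$
\mathbb P\big(g_I+M>\eta\rho\|g\|\big)\le\Psi(\eta\rho).\tag{3}
$$

Now fix data for which some $\theta$ satisfies $S:=L(\theta)+\frac12\sum_im_i(\theta)>\kappa z$. Use the notation (2), and put $M_0=m_I(\theta)$. It suffices to show that the event in (3) has conditional probability at least $1/2-e\alpha$.

A log-concave real variable is at least its mean with probability at least $1/e$ [15]. Given $I$, the vector $u$ is log-concave with mean $\bar u$. If $\bar u\notin K$, a separating hyperplane gives $\mathbb P^\flat(u\notin K\mid I)\ge1/e$. Thus $\mathbb P^\flat(\bar u\notin K)\le e\alpha$.

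By the symmetry between $I$ and $I^c$, the inequality $f_I+M_0/2\ge S/2$ has probability at least $1/2$. Assume that it holds and that $\bar u\in K$.

Put $D=f_I+M_0/2-g_I-M/2$. The choice of $\theta_I$ and the definition of $D$ give
$$
a(g-f)_{I^c}\ge-\tfrac b2(M-M_0),\qquad (g-f)_I=-D-\tfrac12(M-M_0).
$$
Therefore $z\ge\langle\bar u,g-f\rangle\ge bD$. Since $b<a$ and $M,M_0\ge0$, it follows that
$$
g_I+M\ge\frac S2-\frac zb+\frac M2,\qquad \langle\mathbf 1,f-g\rangle\le\frac zb+M.\tag{4}
$$

For each fixed $\theta'$, the variable $\langle u,\ell(\theta')-f\rangle$ is normal with upper $\alpha$-quantile at most $z$. So the data satisfy
$$
\rho\|\ell(\theta')-f\|\le z+\langle\mathbf 1,f-\ell(\theta')\rangle\qquad\text{for all }\theta'.
$$
Add these inequalities for $\theta'=\theta^*$ and $\theta'=\theta_I$. With (4) and $\langle\mathbf 1,f\rangle\le S$, this yields
$$
\rho\|g\|\le S+(2+1/b)z+M .
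$$
Finally, $z<S/\kappa$ and $\eta<1/2$ give
$$
g_I+M>\Big(\frac12-\frac1{\kappa b}\Big)S+\frac M2\ \ge\ \eta\Big[\Big(1+\frac{2+1/b}{\kappa}\Big)S+M\Big]\ \ge\ \eta\rho\|g\|.\qquad∎
$$

### 6.3 Proof of Corollary 3.2

*Case 1.* Take $m_i=m=-\mathbb E\ell_1(\theta)$. Fix $t\ge1$, a point $\theta$, and a set $I$ of size $k\ge1$. Put $\zeta_i=\ell_i+m$ and $v^2=\mathbb E\zeta_1^2$. If $v=0$, the event in $\Psi$ has probability zero. Otherwise scale so that $\mathbb E\ell_1^2=v^2+m^2=1$. Then $\mathbb E|\zeta_1|^3\le8B$.

Suppose that $v\ge m/2$. One has $\sum_I\ell_i^2\ge\sum_I(\zeta_i-\zeta_I/k)^2$. By Bentkus and Götze [16], the distribution function of $\zeta_I/(\sum_I(\zeta_i-\zeta_I/k)^2)^{1/2}$ is within $C\,\mathbb E|\zeta_1|^3/(v^3\sqrt k)$ of $\Phi$. Since $v^2\ge1/5$, the event has probability at most $\bar\Phi(t)+CB/\sqrt k$.

Suppose that $v<m/2$, so that $m^2>4/5$. Now use $\sum_I\ell_i^2\ge(km-\zeta_I)^2/k$. The event implies $\zeta_I>km/2$ or $\zeta_I>y\sqrt k$, where $y=tm/2$. The first alternative has probability at most $1/k$ by Chebyshev's inequality. By the non-uniform Berry–Esseen bound [17], the second has probability at most
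$$
\bar\Phi(y/v)+\frac{C\,\mathbb E|\zeta_1|^3}{\sqrt k\,(v+y)^3}\le\bar\Phi(t)+\frac{CB}{\sqrt k}.
$$

Averaging over $I$ gives $\Psi(t)\le\bar\Phi(t)+CB/\sqrt n$. For $\sigma=11$ one has $\eta\sigma>1.3$. The ratio $\bar\Phi(1.3t)/\bar\Phi(t)$ decreases in $t>0$ and is below $0.33$ at $t_{0.05}$. Since $1/2-e\alpha>0.36$, the claim follows.

*Case 2.* Take $m_i=0$. Hoeffding's inequality, applied given the moduli $|\ell_i(\theta)|$, yields $\Psi(t)\le e^{-t^2/2}$. For $\sigma=14$ one has $\eta\sigma>1.8$. The ratio $e^{-(1.8t)^2/2}/\bar\Phi(t)$ decreases for $t\ge1$ and is below $0.26$ at $t_{0.05}$. ∎

### 6.4 Lower bounds in Theorems 4.1 and 4.2

Let $O_i=(\xi_i,U_i)$, where $\xi_i$ is a random sign and $U_i$ is independent of it and uniform on $\{1,\dots,n^3\}$. Let $\Theta$ consist of $\theta^*$ and all subsets $F$ of $\{1,\dots,n^3\}$ with at most $n$ elements. For fixed $r>0$ put
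$$
\ell_i(F)=\frac{\xi_i}{\sqrt n}+\frac rn\Big(\mathbb 1\{U_i\in F\}-\frac1n\Big).
$$
Then $\mathbb E\ell_i(F)<0$, so $\theta^*$ is the unique target. Both [Moments] and [Design] hold for large $n$.

With probability tending to one, the $U_i$ are distinct. The best set is then $\{U_1,\dots,U_n\}$. Let $f$ be its vector of summands and $T=\langle\mathbf 1,f\rangle$, so that $T$ converges in law to $\mathcal N(r,1)$. When $T>0$, this set is $\tilde\theta$, and
$$
\sup L^\flat-L^\flat(\tilde\theta)=\max\Big(\frac rn\sum_iu_i^-,\ -T-\langle u-\mathbf 1,f\rangle\Big).
$$
Here $\|f\|\to1$ and $\|f\|_\infty\to0$ uniformly in the data. The law of large numbers and the central limit theorem give
$$
z^\flat_\alpha\le\max(\nu r,\ \sigma t_\alpha-T)+o(1).
$$
Consequently
$$
\mathfrak s(\alpha)\ge\bar\Phi\Big(\max\Big(\kappa\nu r,\ \frac{\kappa\sigma t_\alpha}{1+\kappa}\Big)-r\Big).\tag{5}
$$
If $\kappa\nu<1$, let $r\to\infty$. Otherwise take $r=\sigma t_\alpha/((1+\kappa)\nu)$, which turns (5) into $\bar\Phi(\tau t_\alpha)$.

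For Theorem 4.2 take $\Theta=\{\theta^*\}\cup\{-1,1\}^d$, $\mathcal E=0$ and
$$
G(\theta)=\xi_0+r\sqrt{\pi/2}\;d^{-1}\sum_{j\le d}\theta_j\xi_j ,
$$
with independent standard normal $\xi_j$. The maximiser over the cube is $\theta_j=\operatorname{sign}\xi_j$. As $d\to\infty$, its value tends to $\xi_0+r$, and the bootstrap gain within the cube tends to $r\nu_G$. So (5) holds for $\mathfrak s_G$ with $\nu_G$ in place of $\nu$. ∎

**Remark 6.1.** With $r=2\sqrt n$ and $n\ge3$ in the first example, all $f_i$ are positive. The bootstrap statistic then vanishes for every vector of non-negative weights. So Efron's bootstrap, the $m$ out of $n$ bootstrap and subsampling reject with probability tending to one, however they are rescaled.

### 6.5 Upper bound in Theorem 4.1

The case $\kappa\nu=1$ follows from the lower bound, so let $\kappa\nu>1$. Fix $0<\tau_0<\tau_1<\tau$. Choose $\nu'\in(1/\kappa,\nu)$ and $\sigma'\in(\tau_1,\sigma)$ so close to $\nu$ and $\sigma$ that
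$$
\Delta:=\nu'\Big(1-\frac{\tau_1}{\sigma'}\cdot\frac{1+\kappa}\kappa\Big)-\frac1\kappa>0.\tag{6}
$$
Let $a_0=\mathbb E[u_1\mid u_1\ge0]$ and $b_0=-\mathbb E[u_1\mid u_1<0]$. They satisfy $(1+\nu)/a_0+\nu/b_0=1$. Hence there are positive $a<a_0$ and $b<b_0$ for which
$$
p=(1+\nu')/a,\qquad q=\nu'/b,\qquad p+q<1 .
$$
Note that $ap-bq=1$, $a>1$ and $b>1/\kappa$. Put
$$
\rho=\sigma't_\alpha,\qquad \mathcal H=\{h\in\mathbb R^n:\ \|h\|\le\rho,\ \|h\|_\infty\le\delta_n^{1/4}\}.
$$
The constants $c,C,C_1$ below may depend on these choices and on $B$, but not on $\alpha$, $n$ or the model. The symbol $o(1)$ refers to $n\to\infty$ at fixed $\alpha$.

#### 6.5.1 Weights dominated by the multipliers

**Lemma 6.1.** If $X_i$ are independent and centred with $\mathbb EX_i^2\le R(\mathbb E|X_i|)^2$, then $\mathbb P(\sum_iX_i\ge0)\ge1/(48R)$.

*Proof.* Let $X=\sum_iX_i$, and assume $\mathbb EX^2>0$. Symmetrisation, Jensen's inequality and Khintchine's inequality give
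$$
(\mathbb E|X|)^2\ge\tfrac1{12}\sum_i(\mathbb E|X_i|)^2\ge\mathbb EX^2/(12R).
$$
Also $(\mathbb E|X|)^2=4(\mathbb EX^+)^2\le4\,\mathbb P(X>0)\,\mathbb EX^2$. ∎

**Lemma 6.2.** There is a function $\beta(\alpha)$, tending to $0$ with $\alpha$, such that the following holds for $n\ge n_0(\alpha)$. Let $K$ be closed and convex with $\mathbb P(u\in K)\ge1-\alpha$. Let $w$ have independent coordinates in $[-b,a]$ and mean $\mathbf 1+h$, where $h\in\mathcal H$. Then $\mathbb P(w\notin K)\le\beta(\alpha)$.

*Proof.* Truncating, centring and rescaling $(u_1-1)/\sigma^2$ gives a bounded function $\varphi$ with
$$
\mathbb E\varphi(u_1)=0,\qquad \mathbb Eu_1\varphi(u_1)=1,\qquad r:=\sigma'^2\,\mathbb E\varphi(u_1)^2<1 .
$$
Let $\tilde{\mathbb P}$ have density $e^{R_n}=\prod_i(1+h_i\varphi(u_i))$. Under $\tilde{\mathbb P}$, the vector $u$ has mean $\mathbf 1+h$. By Taylor expansion, $R_n$ has mean at most $rt_\alpha^2/2+o(1)$ and variance at most $rt_\alpha^2+o(1)$.

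Split according to whether $R_n\le(1+r)t_\alpha^2/4$. Using $\alpha\le e^{-t_\alpha^2/2}$ and Chebyshev's inequality,
$$
\tilde{\mathbb P}(u\notin K)\le e^{-(1-r)t_\alpha^2/4}+C/t_\alpha^2.\tag{7}
$$

Under $\tilde{\mathbb P}$, the conditional laws of $u_i$ on $\{u_i\ge0\}$ and $\{u_i<0\}$ have means $a_0+o(1)$ and $-b_0+o(1)$. Given $w$, draw the $u_i$ independently, each from the mixture of these two laws that has mean $w_i$. Unconditionally, $u_i$ follows the mixture with mean $1+h_i$, which is its law under $\tilde{\mathbb P}$. So $u$ has law $\tilde{\mathbb P}$, and $\mathbb E[u\mid w]=w$.

The mixing weights stay away from $0$ and $1$, because $a<a_0$ and $b<b_0$. Hence $\mathbb E[|u_i-w_i|\mid w]\ge c$ and $\operatorname{Var}(u_i\mid w)\le C$. If $w\notin K$, a separating hyperplane and Lemma 6.1 show that $u\notin K$ with conditional probability at least $c$. Now apply (7). ∎

Take $\alpha$ so small that $\beta(\alpha)\le1/4$. Applied to deterministic $w$, the lemma gives $\mathbf 1+\mathcal H\subset K$.

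Let $A$ be the event that $L(\theta)>\kappa z^\flat_\alpha(\theta)$ for some $\theta$. On $A$, let $\bar\theta$ be the first such point, and define $f,z,K$ by (2). Put $T=L(\bar\theta)$, so that $0\le z<T/\kappa$.

Consider the norm $N(y)=\max_{h\in\mathcal H}\langle h,y\rangle$. The inclusion $\mathbf 1+\mathcal H\subset K$ and the triangle inequality give, for every $g=\ell(\theta)$,
$$
N(f)\le T+z,\qquad N(g)\le2(T+z)-\langle\mathbf 1,g\rangle.\tag{8}
$$

#### 6.5.2 A violating point has small variance

**Lemma 6.3.** There is an event $A'\subset A$ with $\mathbb P(A\setminus A')=o(1)$ on which the inequalities of [Design] hold and
$$
V(\bar\theta)\le C_1T/t_\alpha,\qquad \|f\|\le(T+z)/\rho.\tag{9}
$$

*Proof.* Include each index in a set $S$ independently with probability $(1+b)/(a+b)$. Let $w$ equal $a$ on $S$ and $-b$ elsewhere. Let $w'=\mathbf 1-c(w-\mathbf 1)$, with $c>0$ so small that $w'\in[-b,a]^n$. Both vectors have mean $\mathbf 1$. By Lemma 6.2, given data in $A$, both lie in $K$ with probability at least $1/2$.

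Suppose they do. From $\langle w,f\rangle\ge-z>-bT$ it follows that $f_S>0$. From $\langle w',f\rangle\ge-z$ it follows that $\langle w,f\rangle\le CT$.

Let $\theta_S$ maximise $V(\theta)$ subject to $\ell_S(\theta)\ge0$, and put $g=\ell(\theta_S)$. Then $V(\theta_S)\ge V(\bar\theta)$. Since $g_S\ge0$ and $w\in K$,
$$
\langle\mathbf 1,g\rangle\ge-\langle w,g\rangle/b\ge-(z+\langle w,f\rangle)/b\ge-CT .
$$
By (8), $N(g)\le CT$. Testing with $h_i=\rho\operatorname{sign}(g_i)/\sqrt n$ gives
$$
\rho\,n^{-1/2}\sum_{i\notin S}|g_i|\le CT .
$$

On the other hand, $\theta_S$ does not use the observations outside $S$. By [Moments] and the Cauchy–Schwarz inequality, $\mathbb E|\ell_1(\theta)|\ge V(\theta)/(B\sqrt n)$. Chebyshev's inequality then shows that $n^{-1/2}\sum_{i\notin S}|g_i|\ge cV(\theta_S)$, except with joint probability $O(1/n)$. So the first bound in (9) fails on a subset of $A$ of probability $O(1/n)$.

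Remove this subset from $A$, and remove the event on which the inequalities of [Design] fail. On the remaining set, suppose that $\|f\|>(T+z)/\rho$. Then $h=\rho f/\|f\|$ satisfies
$$
\|h\|_\infty\le\rho^2\delta_nV(\bar\theta)/T=O(\delta_n).
$$
So $h\in\mathcal H$ for large $n$, and $N(f)=\rho\|f\|>T+z$. This contradicts (8). ∎

#### 6.5.3 Thinning an atypical sample

Suppose that $\mathfrak s(\alpha)>\exp(-\tau_0^2t_\alpha^2/2)$. Then along a sequence of finite models with $n\to\infty$,
$$
H:=\log\big(1/\mathbb P(A')\big)\le\tau_0^2t_\alpha^2/2 .
$$
From now on the data are drawn from $Q=\mathbb P(\,\cdot\mid A')$. They will be thinned so that the retained points are almost an iid sample from the original law $P$. The sequential coupling used for this goes back to Marton [18].

Let $D_i$ be the conditional density, with respect to $P$, of $O_i$ given $O_1,\dots,O_{i-1}$ under $Q$. Put $\psi(x)=x\log x-x+1$. The chain rule for relative entropy reads
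$$
\sum_i\mathbb E_Q\int\psi(D_i)\,dP=H .
$$
Let $\gamma=\delta_n^{1/2}$. Two elementary bounds are needed:
$$
\frac{(x-1)^2}x\le(2+o(1))\,\psi(x)\quad\text{if }|x-1|\le\gamma,\qquad |x-1|\le\frac{3\psi(x)}\gamma\quad\text{if }|x-1|>\gamma .
$$
With $D_i$ evaluated at $O_i$, define
$$
h_i=(1/D_i-1)\,\mathbb 1\{|D_i-1|\le\gamma\}.
$$
Then $\|h\|_\infty\le2\gamma$. The first elementary bound gives $\mathbb E_Q\|h\|^2\le(2+o(1))H$. Consequently
$$
Q(\|h\|>\tau_1t_\alpha)\le\tau_0^2/\tau_1^2+o(1).\tag{10}
$$

Given the data, draw independent weights
$$
w_i=\begin{cases}a&\text{with probability }p(1+h_i),\\ -b&\text{with probability }q(1+h_i),\\ 0&\text{otherwise.}\end{cases}
$$
Their mean is $\mathbf 1+h$. If $\|h\|\le\tau_1t_\alpha$, then $h\in\mathcal H$. So Lemma 6.2 gives
$$
\mathbb P(\|h\|\le\tau_1t_\alpha,\ w\notin K)\le\beta(\alpha).\tag{11}
$$

Let $y_i=(w_i,O_i)$ if $w_i\ne0$, and let $y_i$ be a blank symbol otherwise. Let $\mu$ be the law of the same object when $O_i\sim P$ and $h_i=0$.

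Since $h_i$ depends only on $O_1,\dots,O_i$, the pairs $(O_i,w_i)$ can be generated one after another. Given the past, the non-blank part of the law of $y_i$ has density $D_i(1+h_i)$ with respect to $\mu$. This density equals $1$ where $|D_i-1|\le\gamma$, and equals $D_i$ elsewhere. By the second elementary bound, the total variation distance from $\mu$ is at most $(3/\gamma)\int\psi(D_i)\,dP$.

Use a maximal coupling at every step. This produces an **iid** sequence $y'_i\sim\mu$, with entries $(w_i',O_i')$, such that
$$
\mathbb E\,\#\{i:y_i\ne y_i'\}\le3H/\gamma .
$$

The inequalities of [Design] hold for the $O_i$. With probability at least $1-\delta_n$ they also hold for the retained $O'_i$. Each mismatch then changes a weighted sum by at most $2(a+b)\delta_nV(\theta)$, and $\delta_n/\gamma\to0$. So with probability $1-o(1)$, simultaneously for all $\theta$,
$$
\begin{aligned}
\Big|\sum_iw_i\ell_i(\theta)-\sum_iw_i'\ell_i'(\theta)\Big|&\le V(\theta),\\
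a\Big|\sum_{w_i=a}\ell_i(\theta)-\sum_{w'_i=a}\ell'_i(\theta)\Big|&\le V(\theta).
\end{aligned}\tag{12}
$$
Here $\ell_i'$ is the summand evaluated at $O'_i$.

#### 6.5.4 Conclusion

Fix $\lambda\ge2$, independently of $\alpha$, such that $\tau_0^2/\tau_1^2+5b^2/\lambda^2<1$. Let $\hat\theta$ maximise
$$
a\sum_{w_i'=a}\ell'_i(\theta)-\lambda V(\theta).
$$
Given the weights $w'$, the points with $w_i'=-b$ are iid from $P$ and independent of $\hat\theta$. Their summands have non-positive mean. By Chebyshev's inequality,
$$
b\sum_{w'_i=-b}\ell'_i(\hat\theta)\le\frac\lambda2V(\hat\theta)\tag{13}
$$
except with probability $4b^2/\lambda^2$. Chebyshev's inequality given the data shows that
$$
b\sum_{w_i=-b}f_i\ge\nu'\big(T+\langle h,f\rangle\big)-\lambda\|f\|\tag{14}
$$
except with probability $b^2/\lambda^2$.

Take $\alpha$ small and $n$ large. By (10), (11) and the choice of $\lambda$, there is an outcome for which $\|h\|\le\tau_1t_\alpha$, $w\in K$, and (12)–(14) all hold. For this outcome,
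$$
\begin{aligned}
\langle w,\ell(\hat\theta)\rangle
&\ge a\sum_{w'_i=a}\ell'_i(\hat\theta)-\lambda V(\hat\theta)\\
&\ge a\sum_{w'_i=a}\ell'_i(\bar\theta)-\lambda V(\bar\theta)
\ \ge\ a\sum_{w_i=a}f_i-2\lambda V(\bar\theta).
\end{aligned}
$$
Subtract $\langle w,f\rangle$ and use $w\in K$. Then (14), the Cauchy–Schwarz inequality and (9) give
$$
z\ \ge\ b\sum_{w_i=-b}f_i-2\lambda V(\bar\theta)\ \ge\ \nu'\Big(T-\frac{\tau_1}{\sigma'}(T+z)\Big)-\frac{C\lambda T}{t_\alpha}.
$$
Since $z<T/\kappa$, this implies $\Delta\le C\lambda/t_\alpha$. By (6), that is false for small $\alpha$.

Hence $\mathfrak s(\alpha)\le\exp(-\tau_0^2t_\alpha^2/2)$ for all sufficiently small $\alpha$. Finally, $t_\alpha^2/2\sim\log(1/\alpha)$ and $\tau_0<\tau$ is arbitrary. Together with Section 6.4 this proves Theorem 4.1. ∎

### 6.6 Upper bound in Theorem 4.2

For finite $\Theta$ write $L=L_\xi$, where $\xi$ is a standard Gaussian vector and $L_x(\theta)=\langle x,c(\theta)\rangle-\mathcal E(\theta)$. Let $\xi'$ be an independent copy of $\xi$. Put $\Lambda(x)=\max_\theta L_x(\theta)$ and $s=\sqrt{1+\sigma^2}$. Since $\mathcal E\ge0$, one has $\Lambda(sx)\ge s\Lambda(x)$. Define
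$$
\mathcal G=\big\{y:\ \mathbb P\big(\Lambda(y+\sigma\xi')\ge s\Lambda(y)\big)\ge1/4\big\}.
$$

This set has Gaussian measure at least $1/2$, by an exchangeability argument in the spirit of [19]. Indeed, $\xi$ and $\xi''=(\xi+\sigma\xi')/s$ are standard Gaussian vectors with cross-covariance $I/s$. So they are conditionally iid given a third Gaussian vector. With $r=\mathbb P(\xi\notin\mathcal G)$,
$$
\frac r4\ge\mathbb P\big(\xi\notin\mathcal G,\ \Lambda(\xi'')\ge\Lambda(\xi)\big)\ge\frac12\,\mathbb P(\xi\notin\mathcal G,\ \xi''\notin\mathcal G)\ge\frac{r^2}2 .
$$

Let $t=\tau_Gt_\alpha-\sigma/\nu_G$. Since $0<\tau_G<\sigma$, for small $\alpha$ one has $t\ge0$ and
$$
\bar\Phi(t_\alpha-t/\sigma)+\bar\Phi(1)<1/4 .
$$
By Gaussian isoperimetry [20], the $t$-neighbourhood of a set of measure at least $1/2$ has measure at least $\Phi(t)$. It remains to show that no violation occurs within distance $t$ of $\mathcal G$.

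Suppose that at data $x$ some $\theta$ has $T=L_x(\theta)>\kappa z$, where $z=z^\flat_\alpha(\theta)$. Put $v=\|c(\theta)\|$. Comparison with $\theta^*$ gives $\sigma t_\alpha v\le T+z$.

Suppose also that $y\in\mathcal G$ and $\|x-y\|\le t$. By the Neyman–Pearson lemma, translating a set of Gaussian measure at least $\Phi(t_\alpha)$ by a vector of length at most $t/\sigma$ leaves measure at least $\Phi(t_\alpha-t/\sigma)$. Hence some value of $\xi'$ satisfies all three of
$$
\Lambda(y+\sigma\xi')-L_{y+\sigma\xi'}(\theta)\le z,\qquad \Lambda(y+\sigma\xi')\ge s\Lambda(y),\qquad \langle\xi',c(\theta)\rangle\le v .
$$
It follows that
$$
z\ge\nu_GL_y(\theta)-\sigma v\ \ge\ \nu_G(T-\tau_Gt_\alpha v)\ \ge\ \nu_GT\Big(1-\frac{\tau_G}\sigma\cdot\frac{1+\kappa}\kappa\Big)=\frac T\kappa .
$$
This contradicts $T>\kappa z$. ∎
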